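# ReFlow Need Not Converge: Exact Rectification Can Oscillate Forever Between Two Straight Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

ReFlow repeatedly replaces a coupling of two distributions by the coupling induced by its flow-matching ODE. The transport cost decreases and the training loss tends to zero. We show that the couplings themselves need not converge, even weakly. In every dimension $d\ge 6$ we construct two densities with finite moments of all orders, and a transport map between them, for which every rectification is uniquely determined and the iterates approach two different straight couplings in turn, forever. On all but an arbitrarily small part of the mass, one limit rotates by $+60^\circ$ and the other by $-60^\circ$. The velocities are exact, and there is no sampling or discretization error. We also prove that ReFlow converges whenever the square roots of the cost decrements are summable, and that the square root cannot be replaced by any function of smaller order.

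## 1 Introduction

Flow-based generative models move a source distribution to a target along an ODE whose vector field is fitted by regression on interpolating lines [Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023]. Sampling is cheapest when the trajectories are straight. Liu et al. [2023] therefore proposed ReFlow, which pairs each source point with the endpoint of its trajectory, refits the field on these pairs, and repeats. They proved that the transport cost decreases and that the best of the first $K$ flows has straightness defect $O(1/K)$.

Later work has asked what this iteration produces. Experiments suggest that very few rounds are needed [Lee et al., 2024], although Pham et al. [2026] prove that two rectifications can fail to give a straight flow, even from an independent Gaussian source. Fixed points need not be optimal [Liu, 2022], even for gradient fields [Hertrich et al., 2025]. Reu et al. [2025] study stagnation and memorization under noiseless interpolants, with a rotation by $180^\circ$ as their main example. Chambolle and Hertrich [2026] define rectification without regularity assumptions and study its limit points. For their minibatch variant, they note that their general argument does not give convergence of the whole sequence.

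With Brownian noise in the interpolant the picture is clearer. The iteration converges to the Schrödinger bridge under suitable assumptions [Shi et al., 2023; Peluchetti, 2023], and in some regimes it does so exponentially fast [Gentiloni Silveri et al., 2025]. Without noise, compactness gives convergent subsequences. To our knowledge it has remained open whether the ReFlow couplings always have a limit. We show that they do not.

**Contributions.** In Section 3 we solve a model iteration on rotations of $\mathbb R^4$, in which a rotation can be reversed at arbitrarily small cost (Proposition 1). In Section 4 we give a convergence criterion for general ReFlow sequences (Proposition 2). Our main result, Theorem 1, realizes infinitely many reversals in a single exact ReFlow sequence and shows that the criterion is sharp. The proofs are in the appendices.

## 2 Background

**Notation.** The source and target $\pi_0,\pi_1$ are probability measures on $\mathbb R^d$ with finite second moments. For a coupling $(X_0,X_1)\sim\gamma$, let $X_t=(1-t)X_0+tX_1$ have law $\pi_t$, and let $\mathcal C(\gamma)=\mathbb E|X_1-X_0|^2$. The letter $C$ denotes absolute constants.

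We identify $\mathbb R^4$ with the quaternions $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$, where $\mathbb C=\mathbb R\oplus\mathbb R\mathbf i$ and $\mathbf jc=\bar c\,\mathbf j$ for $c\in\mathbb C$. A unit quaternion $q\ne\pm1$ has the form $e^{\alpha J}$, with *angle* $\alpha\in(0,\pi)$ and imaginary unit *axis* $J$. The map $x\mapsto qx$ turns every vector by $\alpha$. We write
$$\log q=\alpha J,\qquad q^{1/2}=e^{\alpha J/2}=\frac{1+q}{\sqrt{2+2\operatorname{Re}q}}.$$

**Flow Matching.** The flow-matching loss of $\gamma$ is minimized by $v_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$. Its minimal value is
$$V(\gamma)=\int_0^1\mathbb E|X_1-X_0-v_t(X_t)|^2\,dt .$$
The coupling is *straight* if $V(\gamma)=0$.

**Rectified Flows (or ReFlow).** The field $v_t$ is defined only $\pi_t$-almost everywhere. We use the formulation of Chambolle and Hertrich [2026], which does not depend on the version of $v$. A *rectified flow* of $\gamma$ is a process $Z$ with absolutely continuous paths such that $Z_t\sim\pi_t$ for all $t$ and, almost surely, $\dot Z_t=v_t(Z_t)$ for almost every $t$.

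Such a process exists by the superposition principle: a weakly continuous solution of the continuity equation with square-integrable velocity is the family of marginals of a law on integral curves [Ambrosio et al., 2008, Theorem 8.2.1]. If the ODE is well posed for some version of $v$, then $Z$ is its solution.

We call $\gamma$ *uniquely rectifiable* if the law of $Z$ is unique and $Z$ is a function of $Z_0$. A *ReFlow sequence* is a sequence $(\gamma_k)$ in which $\gamma_{k+1}$ is the law of $(Z_0,Z_1)$ for a rectified flow $Z$ of $\gamma_k$.

**Cost and Straightness.** The straightness defect of $Z$ is $S(Z)=\int_0^1\mathbb E|\dot Z_t-(Z_1-Z_0)|^2dt$. Computing $\int_0^1\mathbb E|v_t(X_t)|^2dt$ in two ways gives the identity of Liu et al. [2023]:
$$\delta_k:=\mathcal C(\gamma_k)-\mathcal C(\gamma_{k+1})=V(\gamma_k)+S(Z).\tag{1}$$
In particular $\sum_k\delta_k<\infty$.

## 3 Reversing a Rotation in Four Dimensions

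Fix $\ell>0$. Take $u$ uniform on an interval in $(\ell,\infty)$ and $\theta$ uniform on the unit sphere $S^3\subset\mathbb H$. Consider the pairing
$$X_0=\frac{\theta}{u},\qquad X_1=\frac{q(u)\,\theta}{u-\ell},\tag{2}$$
where all the unit quaternions $q(u)$ have the same acute angle $\alpha$. The spheres labelled by $u$ stay nested at all times. The coupling is therefore straight, however fast the axis of $q(u)$ varies.

**Key observation.** Add a thin spherical layer of mass $m$ and radius $a=2\cos(\alpha/2)/\ell$, paired by the $180^\circ$ rotation. For $t<1/2$ its radius is $a(1-2t)$. At time $t=(u-\ell)/(2u-\ell)$, the pairing (2) gives
$$X_t=\frac{1+q(u)}{2u-\ell}\,\theta=a(1-2t)\,q(u)^{1/2}\theta.\tag{3}$$
So the layer meets every sphere when that sphere has made exactly half of its turn.

Rectified trajectories keep their radial order. If mass is measured by $du$, the passing layer moves each trajectory from sphere $u$ to sphere $u+m$, where it makes the second half of the turn. This suggests the model step
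$$(H_mq)(u)=q(u+m)^{1/2}\,q(u)^{1/2}.$$
Appendix C derives it as a limit of exact rectifications. Here we solve it on *helices*, by which we mean functions
$$q(u)=A+Be^{\mathbf i\nu u}\mathbf j,\qquad A,B\in\mathbb C,\quad |A|^2+|B|^2=1,\quad \nu\in\mathbb R.$$
A helix has the constant angle $\arccos\operatorname{Re}A$.

**Lemma 1 (Helices Are Preserved).** *If $\operatorname{Re}A>0$, then $H_mq$ is the helix with the same $\nu$ and with coefficients*
$$A^+=A+\frac{(1-|A|^2)(1-e^{\mathbf i\nu m})}{2+2\operatorname{Re}A},\qquad B^+=B\,\frac{(1+A)+e^{\mathbf i\nu m}(1+\bar A)}{2+2\operatorname{Re}A}.\tag{4}$$

For small $\nu m$, the imaginary part of $A$ changes at first order. The real part, which governs the cost, changes at second order. Only the product $\nu m$ matters, so the mass $m$ can be arbitrarily small.

**Proposition 1 (Reversal).** *Let $\sigma=\pm1$ and $\pi/3\le\alpha-\Delta<\alpha\le\pi/3+10^{-3}$. For all large $N$ there are $n\le C\Delta^{-1}\log N$, helices $q_0,\dots,q_n$ and numbers $m_l\in(0,2\pi/N]$ such that $q_{l+1}=H_{m_l}q_l$ and the following hold.*

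1. *$\|q_0-e^{\sigma\mathbf i\alpha}\|_{C^1}\le C/N$, and $q_n$ is a constant $e^{-\sigma\mathbf i\alpha'}$ with $|\alpha'-(\alpha-\Delta)|\le CN^{-4}$.*
2. *The angles $\alpha_l$ of $q_l$ satisfy*
$$0\le\alpha-\alpha_0\le CN^{-4},\qquad 0\le\alpha_l-\alpha_{l+1}\le C\Delta^2,\qquad\sum_{l<n}\sqrt{\alpha_l-\alpha_{l+1}}\le C.$$

The reversal uses total mass $O(\Delta^{-1}N^{-1}\log N)$. It ends at an exact constant, so an arbitrarily small perturbation of higher frequency can start the next one.

## 4 Rectified Flow Dynamics: Convergence and Oscillation

### 4.1 Theoretical Results

**Proposition 2 (A Convergence Criterion).** *Every ReFlow sequence satisfies $\mathcal W_2(\gamma_k,\gamma_{k+1})\le\sqrt{3\delta_k}$, where $\mathcal W_2$ is the quadratic Wasserstein distance on $\mathbb R^{2d}$. Hence $(\gamma_k)$ converges if $\sum_k\sqrt{\delta_k}<\infty$.*

**Theorem 1 (ReFlow Need Not Converge).** *Let $d\ge6$ and $\kappa\in(0,1)$. Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(0)=0$ and $\psi(\delta)=o(\sqrt\delta)$ as $\delta\downarrow0$. There are absolutely continuous probability measures $\pi_0,\pi_1$ on $\mathbb R^d=\mathbb H\times\mathbb R^{d-4}$, with finite moments of all orders, and a ReFlow sequence $\gamma_k=(\mathrm{id},T_k)_\#\pi_0$ between them, with the following properties.*

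1. *Every $\gamma_k$ is uniquely rectifiable. In particular, no other ReFlow sequence starts at $\gamma_0$.*
2. *Two subsequences of $(T_k)$ converge in $L^2(\pi_0)$ to maps $T_+$ and $T_-$ that induce straight couplings. On a set of $\pi_0$-measure at least $1-\kappa$,*
$$T_\pm(x,z)=\big(g(|x|)\,e^{\pm\mathbf i\pi/3}x,\ z\big)$$
*for a function $g\ge1$. Consequently $(\gamma_k)$ does not converge weakly.*
3. *$\sum_k\psi(\delta_k)<\infty$.*

The proof turns the model of Section 3 into an exact sequence in three steps. First, we give the thin layer positive thickness and an angle slightly below $180^\circ$, so that the flow is unique. Second, we show that the resulting step has a continuous local right inverse. This lets us absorb all errors, and the perturbations that start the reversals, into $\gamma_0$. Third, we use two more coordinates to build a chain of collisions that delivers the $k$-th layer at iteration $k$ and then removes it.

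The $180^\circ$ rotation appears as a degenerate coupling in Hertrich et al. [2025] and Reu et al. [2025]. Order preservation in one dimension is standard [Liu et al., 2023; Hertrich et al., 2025]. The collision chains are in the spirit of the billiard-ball computer of Fredkin and Toffoli [1982].

### 4.2 Implications

**Remark 1 (The Criterion Is Sharp).** The choice $\psi(\delta)=\sqrt\delta/\log(e+1/\delta)$ gives one divergent sequence with $\sum_k\delta_k^p<\infty$ for every $p>1/2$. By (1), the same summability holds for its training losses and straightness defects.

**Remark 2 (Near-Stagnation Can Be Temporary).** A straight, uniquely rectifiable coupling is fixed by ReFlow. This is the idempotence discussed by Reu et al. [2025]. Our sequence comes arbitrarily close to a straight coupling infinitely often and leaves every time. None of its terms is straight, since the sequence would otherwise become constant.

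## 5 Conclusion

Exact ReFlow need not select a transport map, even when every step is uniquely determined. Summability of $\sqrt{\delta_k}$ guarantees a limit, and no summability condition of smaller order does. A general convergence theorem must therefore restrict the data or the initial coupling, or change the algorithm.

**Limitations.** Our marginals and initial coupling are finely tuned. The densities are unbounded and the velocity fields have jumps. We do not claim that oscillation is typical. Convergence from the independent coupling with a Gaussian source is not settled here, nor are dimensions $2$ to $5$, nor the minibatch and gradient-constrained variants.

## Appendix A. Proofs – Rotations

**Proof of Lemma 1.** Since $\mathbf jc=\bar c\,\mathbf j$,
$$(1+q(u+m))(1+q(u))=(1+A)^2-|B|^2e^{\mathbf i\nu m}+\big[(1+A)+e^{\mathbf i\nu m}(1+\bar A)\big]Be^{\mathbf i\nu u}\mathbf j.$$
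Divide by $2+2\operatorname{Re}A$ and use $(1+A)^2-|B|^2=(2+2\operatorname{Re}A)A$. ∎

**Proof of Proposition 1.** Conjugating $A,B$ and replacing $\nu$ by $-\nu$ preserves (4). So we may take $\sigma=1$ and $\nu=N$. Put
$$A(y)=(1-y)e^{\mathbf i\alpha}+ye^{-\mathbf i(\alpha-\Delta)},\qquad 0\le y\le1.$$
Then
$$A'(y)=-2\mathbf i\sin(\alpha-\tfrac\Delta2)e^{\mathbf i\Delta/2},\qquad 1-|A(y)|^2=4\sin^2(\alpha-\tfrac\Delta2)\,y(1-y).$$
Also $1-e^{\mathbf i\Delta}=-2\mathbf i\sin(\Delta/2)e^{\mathbf i\Delta/2}$. A step with $m=\Delta/N$ therefore sends $A(y)$ to $A(y^+)$, where
$$y^+=y+c\,y(1-y),\qquad c=\frac{2\sin(\alpha-\Delta/2)\sin(\Delta/2)}{1+\operatorname{Re}A(y)}\in[\Delta/2,\Delta].$$
This keeps $y$ in $(0,1)$. It multiplies the odds $\rho=y/(1-y)$ by $(1+c-cy)/(1-cy)\ge1+\Delta/2$.

Start at $y_0=N^{-4}$, with $B=\sqrt{1-|A(y_0)|^2}\le2N^{-2}$. This gives the bounds on $q_0$ and $\alpha_0$. After at most $C\Delta^{-1}\log N$ steps we have $y\ge1-N^{-4}$. Now take one last step, with $m\in(0,2\pi/N]$ chosen so that
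$$e^{\mathbf iNm}=-\frac{1+A}{1+\bar A}.$$
By (4), $B^+=0$ and $|A^+-A|\le CN^{-4}$. This proves part 1.

By (4), $\operatorname{Re}A$ never decreases. Near $\pi/3$, changes of the angle and of its cosine are comparable. Every step but the last thus satisfies
$$\alpha_l-\alpha_{l+1}\le C\Delta^2y_l(1-y_l)\le C\Delta^2\min(\rho_l,1/\rho_l).$$
Two geometric series give $\sum_l\min(\rho_l,1/\rho_l)^{1/2}\le C/\Delta$. The last step changes the angle by at most $CN^{-4}\le C\Delta^2$. This proves part 2. ∎

## Appendix B. Proofs – Convergence Criterion

**Proof of Proposition 2.** Let $(X_0,X_1)\sim\gamma_k$, let $Z$ be the rectified flow that defines $\gamma_{k+1}$, and let $t$ be uniform on $[0,1]$ and independent of both. Let $\tilde\gamma$ be the law of
$$\big(X_t-t\,v_t(X_t),\ X_t+(1-t)\,v_t(X_t)\big).$$
Comparing this pair with $(X_0,X_1)$ gives $\mathcal W_2^2(\gamma_k,\tilde\gamma)\le V(\gamma_k)$.

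The pair $(Z_t-t\dot Z_t,\ Z_t+(1-t)\dot Z_t)$ also has law $\tilde\gamma$. Put $D_t=Z_t-(1-t)Z_0-tZ_1$, which vanishes at both ends. The pair differs from $(Z_0,Z_1)$ by $(D_t-t\dot D_t,\ D_t+(1-t)\dot D_t)$. Integration by parts and Wirtinger's inequality give
$$\int_0^1\big(|D-t\dot D|^2+|D+(1-t)\dot D|^2\big)dt=\int_0^1\big(4|D|^2+(t^2+(1-t)^2)|\dot D|^2\big)dt\le2\int_0^1|\dot D|^2dt.$$
Hence $\mathcal W_2(\gamma_k,\gamma_{k+1})\le\sqrt{V(\gamma_k)}+\sqrt{2S(Z)}\le\sqrt{3\delta_k}$ by (1). The last claim follows from completeness of the Wasserstein space. ∎

## Appendix C. Proofs – An Oscillating ReFlow Sequence

We work with finite measures and normalize at the end. Normalization does not change $v$.

### C.1 Bundles and collision rules

Let $U$ be a compact interval, and let $r_0,r_1:U\to(0,\infty)$ and $q:U\to S^3$ be $C^1$. Put
$$w_t(u)=(1-t)r_0(u)+t\,r_1(u)q(u),\qquad r_t(u)=|w_t(u)|.$$
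These data form a *shell* $\mathsf S$ if $r_t>0$ and $\partial_ur_t<0$ on $[0,1]\times U$. The shell consists of the lines $w_t(u)\theta$, with Lebesgue measure in the label $u$ and uniform $\theta\in S^3$. Its mass is $|U|$, its radial density is $1/|\partial_ur_t|$, and its angular velocity is $\omega=\operatorname{Im}(\dot w_tw_t^{-1})$. We have
$$r_t^2=(1-t)^2\,r_0^2+2t(1-t)\,r_0r_1\operatorname{Re}q+t^2\,r_1^2.\tag{5}$$
So the data form a shell whenever $r_0$, $r_1$ and $r_0r_1\operatorname{Re}q$ are positive and have negative derivatives.

Fix a plane $\mathbb R^2\subset\mathbb R^{d-4}$. For $s,e\in\mathbb R^2$, the *bundle* $\mathsf S[s\to e]$ consists of the lines
$$\big(w_t(u)\theta,\ (1-t)s+te+\zeta\big),$$
where $\zeta$ is independent and uniform in the unit ball of $\mathbb R^{d-4}$. We identify a bundle with the measure of its endpoint pairs. Its *track* is $(1-t)s+te$, and its *section* is the compact set that it occupies at time $t$. Its marginal at each time is absolutely continuous.

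Let $\gamma$ be a countable sum of bundles with finite mass and second moment. A finite group of its bundles is *isolated* on a compact interval $\mathcal J\subset(0,1)$ if the distance from the group's sections to all other sections is bounded below by a positive constant on $\mathcal J$.

**Lemma 2 (Collision Rules).** *Let $Z=(x,z)$ be any rectified flow of $\gamma$, and let a group be isolated on $\mathcal J$. Almost every path that lies in the group at one time of $\mathcal J$ stays there throughout $\mathcal J$, and moves as follows.*

*(a) Suppose the bundles of the group have a common track. Then $\zeta$ is constant, and so is the mass of the group at radii larger than $|x|$. The direction $\vartheta=x/|x|$ solves $\dot\vartheta=\bar\omega\vartheta$. Here $\bar\omega$ is the mean of the angular velocities at radius $|x|$, weighted by radial density. In particular, a path in a single isolated bundle follows one of its lines.*

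*(b) Suppose the group consists of two bundles with the same shell, their tracks meet during $\mathcal J$, and their sections are disjoint at both ends of $\mathcal J$. Then $x$ follows its line, and the path ends on the other bundle with its original $\zeta$.*

*Proof.* The distance from $Z_t$ to the group's sections is continuous in $t$. Almost surely, at every rational time it is either zero or at least a fixed positive constant. This proves the first claim.

For (a), let $F(t,r)$ be the mass of the group at radii larger than $r$. It is Lipschitz. Given $X_t$, the probabilities of the shells are proportional to their radial densities. On a line we have $\dot x=(\dot r_t/r_t+\omega)x$. These facts give the equation for $\vartheta$, and show that the radial component $v^r$ of $v$ satisfies
$$\partial_tF+v^r\partial_rF=0\quad\text{almost everywhere.}$$
The radius $|x_t|$ has a density. So almost surely, for almost every $t$, the function $F$ is differentiable at $(t,|x_t|)$ and this identity holds there. The absolutely continuous function $F(t,|x_t|)$ is therefore constant.

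This constant determines the radius unless it is the total mass of a subcollection of the shells, which is a null event. The linear ODE then determines $\vartheta$. The $z$-velocity is that of the track.

For (b), the $x$-velocity is that of a single shell, so the same argument applies to $x$. Where the two balls overlap, the $z$-velocity is the mean of the two track velocities. In the frame moving with this mean, $z$ moves on a fixed line parallel to the relative velocity. The balls cut two intervals of equal length from that line. The argument above shows that their total length to the left of $z$, counted with multiplicity, is conserved. The intervals exchange order during $\mathcal J$. So the path ends in the other interval, at the same relative position. ∎

### C.2 One passage of a thin layer

For $\ell\in[0.999,1]$ put
$$U_\ell=[1.1,\ 0.2+\ell],\qquad E_\ell=C^1(U_\ell,\operatorname{Im}\mathbb H).$$
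For $\xi\in E_\ell$, the *medium* $\mathsf M(\ell,\xi)$ has the data
$$r_0=\frac1u\in[0.83,0.91],\qquad r_1=\frac1{u-\ell}\in[5,10],\qquad q=e^{\xi}.$$

Fix a helix $\bar q$ of angle $\alpha\in[\pi/3,\pi/3+10^{-3}]$ and a mass $m>0$ with $\ell-m\ge0.999$. Put $\bar\xi=\log\bar q\in E_\ell$ and $\bar\xi^+=\log H_m\bar q\in E_{\ell-m}$. Let
$$a=2\cos(\alpha/2)/\ell\in(1.73,1.74),\qquad o\in(1,1.01),\qquad b\in[0.499,0.5].$$
For small $h,\varepsilon>0$, define three thin shells with label $f\in[0,m]$:

| Shell | Source radius | Pairing |
|---|---|---|
| front $\mathsf F$ | $ae^{-hf}$ | $x\mapsto e^{\mathbf i(\pi-\varepsilon)}x$ |
| outer buffer $\mathsf O$ | $oe^{-hf}$ | $x\mapsto11x$ |
| inner buffer $\mathsf I$ | $be^{-hf}$ | $x\mapsto4x$ |

The front is the layer of Section 3. The buffers ensure that the mass displaced at the two edges of the medium again forms shells.

Apply the motion of Lemma 2(a) to these four shells on $[0,1]$. Write $\mathsf{XY}$ for the endpoint pairing of the paths that start in $\mathsf X$ and end in $\mathsf Y$.

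**Lemma 3 (One Passage).** *There is a smooth map $\Phi$ from a neighborhood of $(\bar\xi,0,0)$ in $E_\ell\times\mathbb R^2$ to $E_{\ell-m}$, with $\Phi(\bar\xi,0,0)=\bar\xi^+$, such that the following hold.*

*(a) Given $\eta>0$, there is a neighborhood $\mathcal N$ of $\bar\xi$ with this property. For all small $\varepsilon>0$, then all small $h>0$, and all $\xi\in\mathcal N$, the medium $\mathsf M(\ell,\xi)$ is a shell, and the endpoint pairing is the sum of five shells*
$$\mathsf M\big(\ell-m,\Phi(\xi,h,\varepsilon)\big),\quad\mathsf{FO},\quad\mathsf{OM},\quad\mathsf{MI},\quad\mathsf{IF}.$$
*On $\mathsf{OM}$, the functions $r_0$ and $r_0\operatorname{Re}q$ are within $\eta$ of $o$ and $o\cos(\alpha/2)$. On $\mathsf{MI}$, the functions $r_1$ and $r_1\operatorname{Re}q$ are within $\eta$ of $4b$ and $4b\cos(\alpha/2)$.*

*(b) There is a continuous map $\Psi$, defined near $(\bar\xi^+,0,0)$, such that*
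$$\Psi(\bar\xi^+,0,0)=\bar\xi,\qquad\Phi\big(\Psi(\xi^+,h,\varepsilon),h,\varepsilon\big)=\xi^+.$$

*Proof.* **Step 1: Order of the crossings.** For $\xi$ near $\bar\xi$, the function $\operatorname{Re}q$ is $C^1$-close to the constant $\cos\alpha$. So $\mathsf M$ is a shell by (5), and
$$0.86\,\big((1-t)r_0+tr_1\big)\le r_t\le(1-t)r_0+tr_1.$$
Thus $\mathsf I$, $\mathsf M$, $\mathsf O$ are nested in this order at all times, with fixed gaps. Their radii have positive time derivatives. For $\mathsf M$, this holds because $r_t$ is convex in $t$ with initial slope $r_1\operatorname{Re}q-r_0>0$.

The radius of the front decreases on $[0,1/2]$ and is uniformly close to $a|1-2t|$. The front starts outside the other three shells and lies inside all of them for $t\ge0.4$. Hence it crosses $\mathsf O$, $\mathsf M$, $\mathsf I$ once each, transversally, in disjoint time intervals before $t=0.4$.

**Step 2: The buffers.** In the variable $\log r$, the front and a buffer are rigid intervals with the same length and density. By conservation of outer mass, their paths change shell and keep the label $f$. In the overlap, both weights are $1/2$.

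Let $D(t)$ be the log-radius of the front's outer edge minus that of the buffer's outer edge. It does not depend on $h$ and has a simple zero. A path that leaves the front is in the overlap while $|D|\le hf$. A path that joins the front is in the overlap while $|D|\le h(m-f)$. In either case, call the ends of this interval $t_\pm$.

Let $\chi(t)=\arg(1-t+te^{\mathbf i(\pi-\varepsilon)})$. The buffers do not rotate. So the path turns as if it had changed shell at the moment when the front had turned by
$$\tfrac12\big(\chi(t_-)+\chi(t_+)\big).\tag{6}$$
This is a smooth even function of $hf$, or of $h(m-f)$. Its derivative in $f$ is therefore $O(h^2)$.

It follows that $\mathsf{FO}$ and $\mathsf{IF}$ have the form $x\mapsto c(f)x$, where $c(f)\in\mathbb C$ has constant modulus, $\arg c(f)\in[0,\pi-\varepsilon]$, and $c'=O(h^2)$. For fixed $\varepsilon$, the quantity $|1-t+tc(f)|$ is bounded below by a positive constant. Hence $\partial_f\log r_t=-h+O_\varepsilon(h^2)<0$, and both are shells.

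**Step 3: The medium.** Let $\tau(y,f)$ be the time at which label $y$ of the medium meets label $f$ of the front. By transversality, it is a smooth function of $(y,\xi(y),f,h,\varepsilon)$, for $(h,\varepsilon)$ in a full neighborhood of $0\in\mathbb R^2$. Write $r$ and $R$ for the two radii, and let $\partial_y$ include the dependence through $\xi(y)$. For $h>0$,
$$\partial_y\tau=\frac{|\partial_yr|}{\dot r-\dot R},\qquad-\partial_f\tau=\frac{|\partial_fR|}{\dot r-\dot R}.\tag{7}$$

By conservation of outer mass, $y+f$ is a constant $c$ along a path in the overlap. We have $c=u+m$ if the path arrives on label $u$ of the medium, and $c=1.1+f_0$ if it arrives on label $f_0$ of the front. The label $y$ increases through $[c-m,c]\cap U_\ell$, at the times $t=\tau(y,c-y)$.

By (7), the weights of the medium and the front, multiplied by $dt/dy$, are $-\partial_f\tau$ and $\partial_y\tau$. Therefore
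$$\frac{d\vartheta}{dy}=\Omega(y,c-y)\,\vartheta,\qquad\Omega=-\partial_f\tau\;\omega_{\mathsf M}+\partial_y\tau\;\omega_{\mathsf F},\tag{8}$$
with both angular velocities evaluated at time $\tau(y,f)$.

Let $P(c)$ be the propagator of (8) across $[c-m,c]\cap U_\ell$, and let $\hat w_t=w_t/r_t$ for the medium. A path that starts at $u\in U_{\ell-m}$ ends on label $c=u+m$. Its final radius is $1/(u+m-\ell)$, and its total rotation is
$$q^+(u)=q(c)\,\hat w_{\tau(c,0)}(c)^{-1}\;P(c)\;\hat w_{\tau(u,m)}(u).\tag{9}$$
Define $\Phi(\xi,h,\varepsilon)=\log q^+$ by (8) and (9), for all $(h,\varepsilon)$ near $0$.

At $h=\varepsilon=0$ we have $\partial_f\tau=0$ and $\omega_{\mathsf F}=0$, so $P=1$. Then (3) gives $\Phi(\bar\xi,0,0)=\bar\xi^+$.

**Step 4: Smoothness.** Let $\mathcal K$ be the Banach space of continuous functions $U_\ell\times[0,m]\to\mathbb H$ that have a continuous derivative in $f$. The value $\Omega(y,f)$ is a smooth function of $(y,f,\xi(y),\xi'(y),h,\varepsilon)$. So $(\xi,h,\varepsilon)\mapsto\Omega$ is smooth into $\mathcal K$. Expand
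$$P(c)=1+\sum_{n\ge1}\int_{y_1<\dots<y_n}\Omega(y_n,c-y_n)\cdots\Omega(y_1,c-y_1)\,dy_1\cdots dy_n,$$
with all $y_i\in[c-m,c]\cap U_\ell$.

Put $u^*=0.2+\ell$. On each of the intervals $[1.1,1.1+m]$, $[1.1+m,u^*]$ and $[u^*,u^*+m]$, the limits of integration are affine in $c$. A derivative in $c$ falls only on these limits and on the second argument of $\Omega$. So the $n$-th term is an $n$-linear map from $\mathcal K$ to $C^1$, of norm at most $4/(n-1)!$. Hence $P$ depends smoothly on $\Omega$, as a $C^1$ function on each of the three intervals.

The other factors in (9) are smooth pointwise functions of $u$, $\xi(u)$, $\xi(u+m)$, $h$ and $\varepsilon$. Thus $\Phi$ is smooth. Its values are near $\bar\xi^+$, which has a constant acute angle, so the new medium is a shell.

**Step 5: The edges.** A path of $\mathsf{OM}$ starts on label $f$ of $\mathsf O$, travels with the front, and ends on label $1.1+f$ of the medium. Thus
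$$r_0=oe^{-hf},\qquad r_1=\frac1{1.1+f-\ell}.$$
A path of $\mathsf{MI}$ starts at $u=u^*-m+f$, travels with the front, and ends on label $f$ of $\mathsf I$. Thus
$$r_0=\frac1{u^*-m+f},\qquad r_1=4be^{-hf}.$$

In each case the rotation is a product of a partial turn of the medium, a factor $P(c)$, and a partial turn of the front. The last factor equals $1$ at $\varepsilon=0$. By Step 4 and (6), the rotation depends continuously on $(\xi,h,\varepsilon)$ in $C^1$. At $(\bar\xi,0,0)$ it is a translate of $\bar q^{1/2}$, whose real part is the constant $\cos(\alpha/2)$.

This gives the stated bounds. It also shows that $r_0r_1\operatorname{Re}q$ has negative derivative. Since $h>0$, so do $r_0$ and $r_1$. Both pairings are shells by (5), and (a) is proved.

**Step 6: A right inverse.** Take $h=\varepsilon=0$. Suppose that label $u$ has rotation $e^{\beta J}$ and has turned by $\varphi=\varphi(u,\beta)$ when it meets the front. The law of sines and the equation $r_t=a(1-2t)$ give
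$$a\big[u\sin(\beta-\varphi)-(u-\ell)\sin\varphi\big]=\sin\beta.$$
At $\beta=\alpha$ we have $\varphi=\alpha/2$. Differentiating there gives
$$a\cos(\alpha/2)\big[u(1-\partial_\beta\varphi)-(u-\ell)\partial_\beta\varphi\big]=\cos\alpha>0.$$
This forces $\partial_\beta\varphi<1$. The remaining turn $\beta J\mapsto e^{(\beta-\varphi)J}$ is therefore a local diffeomorphism from $\operatorname{Im}\mathbb H$ to $S^3$. By (9),
$$\big(D_\xi\Phi(\bar\xi,0,0)\,\phi\big)(u)=Q_1(u)\phi(u+m)+Q_0(u)\phi(u),$$
where $Q_0,Q_1$ are smooth $3\times3$ matrix functions and $Q_1$ is invertible.

Let $g\in E_{\ell-m}$. On $[1.1,1.1+m]$, let $\phi$ be the cubic polynomial that has $\phi=\phi'=0$ at the left end, and whose value and derivative at the right end equal those of $Q_1^{-1}g$ at $1.1$. Continue it by
$$\phi(u+m)=Q_1(u)^{-1}\big(g(u)-Q_0(u)\phi(u)\big).$$
The pieces match to first order, and finitely many of them cover $U_\ell$. So $Lg=\phi$ defines a bounded linear right inverse of $D_\xi\Phi(\bar\xi,0,0)$. The implicit function theorem, applied to $\Phi(\bar\xi+Lg,h,\varepsilon)=\xi^+$ with unknown $g$, proves (b). ∎

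### C.3 An exact sequence of media

Fix positive numbers $\lambda_p$ with $\lambda_0\le10^{-4}$ and $\lambda_{p+1}\le\lambda_p/4$. They will be specified in C.5. We divide the steps into phases $k_p\le k<k_{p+1}$ and make all choices inductively.

**Starting a phase.** At step $k_p$ we are given:

- a number $\ell_{k_p}$;
- an angle $\alpha$ with $\alpha-\pi/3\in(\lambda_p/2,2\lambda_p)$;
- an open neighborhood $\mathcal N_{k_p}\subset E_{\ell_{k_p}}$ of the constant $(-1)^p\mathbf i\alpha$.

For $p=0$, take $k_0=0$, $\ell_0=1$, $\alpha=\pi/3+\lambda_0$ and $\mathcal N_0=E_1$.

Apply Proposition 1 with $\sigma=(-1)^p$ and $\Delta=\alpha-\pi/3-\lambda_{p+1}\in(\lambda_p/4,2\lambda_p)$. Choose $N=N_p$ so large that
$$\log q_0\in\mathcal N_{k_p},\qquad|\alpha'-\pi/3-\lambda_{p+1}|<\lambda_{p+1}/2,\qquad\frac{2\pi}{N_p}\le\lambda_p^2e^{-\sqrt{k_p+n}}.\tag{10}$$
The last condition can be met because $n=O(\log N)$.

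Put $k_{p+1}=k_p+n$. Reindex the helices $q_0,\dots,q_{n-1}$, their angles and their shifts as $\bar q_k$, $\alpha_k$ and $m_k$ for $k_p\le k<k_{p+1}$. Put $\ell_{k+1}=\ell_k-m_k$. The angles $\alpha_k$ decrease to $\pi/3$, and in phase $p$,
$$m_k\le\lambda_p^2e^{-\sqrt k}.\tag{11}$$
In particular $\ell_k$ decreases to a limit $\ell_\infty\ge1-3\lambda_0^2$.

**Choosing a step.** At step $k$ we use Lemma 3 with $\ell_k$, $\bar q_k$, $m_k$ and
$$a_k=\frac{2\cos(\alpha_k/2)}{\ell_k},\qquad o_k=(1+10^{-3}2^{-k})\frac{\cos(\pi/6)}{\cos(\alpha_k/2)},\qquad b_k=\tfrac12-10^{-3}2^{-k},$$
$$\eta_k=10^{-5}\min(2^{-k},m_0,\dots,m_k).$$
We already have an open set $\mathcal N_k\ni\bar\xi_k$ and continuous maps $\Psi_0,\dots,\Psi_{k-1}$. Make three choices, in this order.

1. Shrink $\mathcal N_k$ around $\bar\xi_k$ until its closure lies in the neighborhood of Lemma 3(a) and within distance $\eta_k$ of $\bar\xi_k$. Require also that $\Psi_l\circ\dots\circ\Psi_{k-1}(\mathcal N_k)$ has diameter at most $2^{-k}$ for every $l<k$.
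2. Choose $\varepsilon_k$, and then $h_k$, so small that Lemma 3(a) applies and $\Psi_k:=\Psi(\cdot,h_k,\varepsilon_k)$ maps $\bar\xi_k^+$ into $\mathcal N_k$. Require also that the source radii of $\mathsf O_k$ and $\mathsf I_k$ are within $\eta_k$ of $o_k$ and $b_k$. For $\mathsf F_k$, require that $r_t/|1-2t|$ is within $\eta_k$ of $a_k$ whenever $t\le0.02$ or $t\ge0.98$.
3. Choose an open set $\mathcal N_{k+1}\ni\bar\xi_k^+$ whose closure lies in the domain of $\Psi_k$ and is mapped into $\mathcal N_k$.

Within a phase, $\bar\xi_k^+=\bar\xi_{k+1}$. At the last step of a phase, $\bar\xi_k^+$ is the constant needed to start the next one. The induction therefore continues forever.

For fixed $l$, the closures of $\Psi_l\circ\dots\circ\Psi_{k-1}(\mathcal N_k)$, $k>l$, are nonempty and nested, and their diameters tend to zero. By completeness they have exactly one common point $\xi_l$. Continuity gives $\xi_l=\Psi_l(\xi_{l+1})$. Writing $\Phi_k$ for the map of Lemma 3 at step $k$, we obtain
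$$\xi_{k+1}=\Phi_k(\xi_k,h_k,\varepsilon_k),\qquad\|\xi_k-\bar\xi_k\|_{C^1}\le\eta_k\qquad\text{for all }k.\tag{12}$$

Put $\mathsf M_k=\mathsf M(\ell_k,\xi_k)$ and $\mathsf M_\pm=\mathsf M(\ell_\infty,\pm\mathbf i\pi/3)$. Denote the other four outputs of step $k$ by $\mathsf{FO}_k$, $\mathsf{OM}_k$, $\mathsf{MI}_k$ and $\mathsf{IF}_k$. Write $\mathsf S<\mathsf S'$ at time $t$ if every radius of $\mathsf S$ is smaller than every radius of $\mathsf S'$.

**Lemma 4 (Radial Order).** *Let $\mathsf M=\mathsf M_k$. Consider all the shells $\mathsf F_l,\mathsf O_l,\mathsf I_l$, and the shells $\mathsf{OM}_l,\mathsf{MI}_l$ with $l<k$. For all choices of indices:*

| Time | Order |
|---|---|
| $0<t<1$ | $\mathsf I,\mathsf{MI}<\mathsf M<\mathsf{OM},\mathsf O$ |
| $0<t\le0.02$ | $\mathsf I<\mathsf{MI}<\mathsf M<\mathsf O<\mathsf F$ |
| $0.98\le t<1$ | $\mathsf F<\mathsf I<\mathsf M<\mathsf{OM}<\mathsf O$ |

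*In the last two rows, each listed shell is at positive radial distance from the union of all other listed shells, uniformly on compact time intervals. The same holds for $\mathsf M=\mathsf M_\pm$, with all $l$ allowed.*

*Proof.* The sequences $b_l$ and $b_l\cos(\alpha_l/2)$ increase. The sequences $o_l$ and $o_l\cos(\alpha_l/2)$ decrease. In all four, consecutive terms differ by at least $4\cdot10^{-4}2^{-l}$. Also $a_{l+1}-a_l\ge m_l$. These gaps exceed $\eta_l+\eta_{l+1}$. So the $\mathsf I_l$ strictly increase with $l$, the $\mathsf O_l$ strictly decrease, and in the last two rows the $\mathsf F_l$ strictly increase.

On $\mathsf{OM}_l$ we have $1/r_1\in[1.1-\ell_l,\ 1.1-\ell_{l+1}]$. Along the list $\mathsf{OM}_0,\mathsf{OM}_1,\dots,\mathsf M$, the function $r_1$ is thus nonincreasing, while $r_0$ and $r_0\operatorname{Re}q$ strictly decrease. For the last comparison, use that $r_0\le0.91$ and $r_0\operatorname{Re}q<0.47$ on $\mathsf M$. By (5), these shells strictly decrease for $0<t<1$.

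On $\mathsf{MI}_l$ we have $1/r_0\in[0.2+\ell_{l+1},\ 0.2+\ell_l]$ and $r_1\le2$. On $\mathsf M$ we have $r_1\operatorname{Re}q>2.4$. The same argument shows that $\mathsf{MI}_0,\mathsf{MI}_1,\dots,\mathsf M$ strictly increase. The order $\mathsf I<\mathsf M<\mathsf O$ was shown in Step 1 of Lemma 3.

The remaining comparisons follow from bounds on the radii:

- For $t\le0.02$: $\mathsf I\le0.53$, $\mathsf{MI}\ge0.81$, $\mathsf O\le1.22$ and $\mathsf F\ge1.65$.
- For $t\ge0.98$: $\mathsf F\le1.74$, $\mathsf I\ge1.96$, $\mathsf{OM}\le10$ and $\mathsf O\ge10.8$.

On compact time intervals, the gaps between different families are uniform in the indices. Within a family, each shell is strictly separated from its immediate neighbors. This gives the claim about distances. ∎

### C.4 Delivering and removing the thin shells

The medium will always have the *central* track $[0\to0]$. We arrange for $\mathsf F_k$, $\mathsf O_k$ and $\mathsf I_k$ to have this track at iteration $k$ and at no other iteration.

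**Cones.** For $n\ge1$, let $\Gamma_n\subset\mathbb R^2$ be the closed double cone of half-angle $1/(10n^2)$ around the line of polar angle $1/n$. Its angular distance from every other cone is at least $0.3/n^2$. Call a point of $\Gamma_n$ *far* if its norm is at least $20n^2$. A far point is at distance at least $3$ from the origin and from every other cone. We reserve $\Gamma_{6k+1},\dots,\Gamma_{6k+6}$ for step $k$.

**Timers.** Give each $\mathsf S\in\{\mathsf F_k,\mathsf O_k,\mathsf I_k\}$ one of the first three cones, say $\Gamma_n$. Let the linear map $L_n$ send the standard basis to the two vectors of length $10^5n^4$ along the edges of one half of $\Gamma_n$. It stretches every vector by a factor of at least $10^4n^2$. Put
$$g_l=L_n(1,l),\qquad e_l=g_1+\dots+g_l,\qquad e_0=0.$$
For $0\le i\le k$, the *timer of $\mathsf S$ in state $i$* is
$$\mathsf S[0\to e_i]+\sum_{1\le l\le i}\mathsf S[g_l\to e_{l-1}]+\sum_{i<l\le k}\mathsf S[g_l\to e_l].\tag{13}$$
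If $i\ge1$, the tracks $[0\to e_i]$ and $[g_i\to e_{i-1}]$ meet at $t=1/2$. Exchanging their targets gives state $i-1$. In state $0$, the first bundle is central.

No other two tracks in (13) come within distance $3$. To see this, apply $L_n^{-1}$. For each pair we find a linear functional that has the same sign on the difference of the sources and on the difference of the targets.

- For $[g_l\to e_{l-1}]$ and $[0\to e_i]$ with $l<i$, use $z_2-(l+\frac14)z_1$. Its values on the two differences are $-\frac14$ and $-\sum_{j=l}^i(j-l-\frac14)\le-\frac12$.
- For every other pair, use $z_2$. Its two values are nonzero integers of the same sign.

So the tracks stay at least $1/(4k+8)$ apart before $L_n$ is applied, and more than $3$ apart afterwards.

**Removal.** Let $s_1,s_2,s_3$ lie on the axes of the other three cones of step $k$, with length $10^4n^2$ in $\Gamma_n$. We use the following bundles, all with shells of index $k$.

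| Cone | Iterations $\le k$ | Iterations $>k$ |
|---|---|---|
| of $s_1$ | $\mathsf F[s_1\to-99s_1]$, $\mathsf O[-99s_1\to s_1]$ | $\mathsf F[0\to-99s_1]$, $\mathsf O[-99s_1\to0]$, $\mathsf{FO}[s_1\to s_1]$ |
| of $s_2$ | $\mathsf I[s_2\to-99s_2]$, $\mathsf F[-99s_2\to s_2]$ | $\mathsf I[0\to-99s_2]$, $\mathsf F[-99s_2\to0]$, $\mathsf{IF}[s_2\to s_2]$ |
| of $s_3$ | $\mathsf O[s_3\to-99s_3]$, $\mathsf I[-99s_3\to s_3]$ | $\mathsf O[0\to-99s_3]$, $\mathsf I[-99s_3\to0]$, $\mathsf{OM}[s_3\to0]$, $\mathsf{MI}[0\to s_3]$ |

Call the six bundles in the middle column *crossers*. For each of $\mathsf F_k,\mathsf O_k,\mathsf I_k$, one crosser passes the origin at $t=0.01$ and one at $t=0.99$.

**The couplings.** Let $\gamma_k$ be the sum of:

- the medium $\mathsf M_k[0\to0]$;
- for each step $l\ge k$, its three timers in state $l-k$ and its six crossers;
- for each step $l<k$, its *spent bundles*, namely the noncentral bundles of its timers in state $0$ and the bundles in the last column of the table.

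Step $l$ contributes at most $C(l+1)$ bundles. Each has mass $m_l$ and endpoints of norm at most $C(l+1)^6$. By (11), $\gamma_k$ has finite mass and finite moments of all orders. Its marginals are absolutely continuous.

**Lemma 5 (The Sequence Is Exact).** *Each $\gamma_k$ is induced by a map and is uniquely rectifiable, and its rectification is $\gamma_{k+1}$.*

*Proof.* We find all pairs of bundles whose sections meet at a time $0<t<1$.

*Pairs in the same cone.* Timers were treated above. In the table, consider the two crossers of a cone, or the first two bundles in its last column. Their tracks are more than $3$ apart unless $t\in[0.4,0.6]$. On that interval their shells are disjoint, because $\mathsf F_l<\mathsf I_l<\mathsf O_l$ by Step 1 of Lemma 3.

A track $[s\to s]$ stays at least $|s|$ from the other tracks in its cone. In the cone of $s_3$, the shells $\mathsf O,\mathsf{OM}$ lie outside the medium, and $\mathsf I,\mathsf{MI}$ lie inside it. Within each of these two pairs, the tracks stay at least $|s_3|$ apart.

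*Noncentral pairs in different cones.* A noncentral track passes the origin at most once, at a time in $\{0,\,0.01,\,0.99,\,1\}$. It is far, except possibly at times less than $0.005$ from that passage. For timers, this follows from the first coordinate before $L_n$ is applied. For the table it is immediate.

So the two bundles can meet only if they pass the origin at the same time, and only near that time. By inspection of $\gamma_k$, they then have different shells, both listed in the relevant row of Lemma 4. Hence they do not meet.

*A central and a noncentral bundle.* These can meet only near the time when the noncentral track passes the origin. Lemma 4 again separates them unless their shells coincide. This leaves the three central thin bundles, each of which meets its two crossers.

*Two central bundles.* By Lemma 4, these can meet only for $t\in(0.02,0.98)$.

Separation by tracks leaves a gap of at least $1$ between sections. The radial separations are uniform on compact time intervals. So each colliding group is isolated during its collision, and each bundle is isolated on compact intervals away from its collisions. Almost every path lies in some bundle at a fixed time. Lemma 2 then determines it on all of $(0,1)$, and continuity determines its endpoints.

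The same case analysis at $t=0$ shows that the source sections are disjoint, except that the medium and the shells $\mathsf{MI}_l$ can share boundary spheres. Thus $\gamma_k$ is induced by a map, and $Z_0$ almost surely determines the path, in the same way for every rectified flow.

It remains to read off the endpoints.

- Spent bundles are unchanged.
- By Lemma 2(b), every timer of a step $l>k$ goes down by one state.
- Near $t=0.01$, the paths that started on the central $\mathsf F_k,\mathsf I_k,\mathsf O_k$ leave for $-99s_1,-99s_2,-99s_3$. Paths from $s_1,s_2,s_3$ replace them.
- On $[0.02,0.98]$ the four central bundles follow Lemma 2(a). Outside this interval the $x$-coordinate follows its line. So the $x$-motion is that of Lemma 3, and by (12) its outputs are $\mathsf M_{k+1}$, $\mathsf{FO}_k$, $\mathsf{OM}_k$, $\mathsf{MI}_k$ and $\mathsf{IF}_k$.
- Near $t=0.99$, the paths now on the central $\mathsf O_k,\mathsf F_k,\mathsf I_k$ leave for $s_1,s_2,s_3$. Paths from $-99s_1,-99s_2,-99s_3$ replace them.

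The last three items produce $\mathsf M_{k+1}[0\to0]$ and exactly the last column of the table. The endpoint pairing is therefore $\gamma_{k+1}$. ∎

### C.5 Proof of Theorem 1

By (11), the common mass of the $\gamma_k$ lies between $0.1$ and $0.1+C\lambda_0^2$. Normalize it to one, and let $\pi_0,\pi_1$ be the common marginals. Part 1 is Lemma 5.

**Two limits.** Let
$$K=\{(x,z):1/|x|\in U_{\ell_\infty},\ |z|\le1\}.$$
Its measure is at least $(0.1-3\lambda_0^2)/(0.1+C\lambda_0^2)$, which exceeds $1-\kappa$ if $\lambda_0$ is small. On $K$,
$$T_k(x,z)=\left(\frac{e^{\xi_k(1/|x|)}\,x}{1-\ell_k|x|},\ z\right).$$
By Proposition 1, (10) and (12), the difference $e^{\xi_{k_p}}-e^{(-1)^p\mathbf i\pi/3}$ tends to zero uniformly. Almost every source point outside $K$ eventually belongs to a spent bundle, and its image never changes after that.

Hence $T_{k_p}$ converges almost everywhere along even $p$ and along odd $p$. The limits $T_\pm$ have the stated form on $K$, with $g(r)=1/(1-\ell_\infty r)$. Every $T_k$ has law $\pi_1$, so the functions $|T_k|^2$ are uniformly integrable, and the convergence holds in $L^2(\pi_0)$.

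The limit couplings consist of $\mathsf M_\pm[0\to0]$ and all the spent bundles. The case analysis of Lemma 5 shows that their sections are pairwise disjoint for $0<t<1$. So $X_t$ determines its line, and both couplings are straight. They differ on $K$. This proves part 2.

**Cost decrements.** Before normalization, the cost of the medium is
$$\int_{U_{\ell_k}}\big(r_0^2+r_1^2-2r_0r_1\operatorname{Re}e^{\xi_k}\big)\,du.$$
By (12), it changes at step $k$ by at most $C(\alpha_k-\alpha_{k+1}+m_k)$. Apart from the medium, a bounded number of bundles change for each step $l\ge k$. For $k$ in phase $p$, (11) gives
$$\delta_k\le C(\alpha_k-\alpha_{k+1})+C\sum_{l\ge k}m_l(l+1)^{12}\le C(\alpha_k-\alpha_{k+1})+C\lambda_p^2e^{-\sqrt k/2}.$$

The angle differences are those of Proposition 1, with $\Delta\le2\lambda_p$. At the last step of the phase there is an additional term of at most $CN_{p+1}^{-4}$, which is at most $C\lambda_p^2e^{-\sqrt k}$ by (10). Hence there is an absolute constant $C_0$ such that, for every $p$,
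$$\max_{k_p\le k<k_{p+1}}\delta_k\le C_0\lambda_p^2,\qquad\sum_{k_p\le k<k_{p+1}}\sqrt{\delta_k}\le C_0.$$

Since $C_0$ does not depend on the $\lambda_p$, we may choose them at the outset so small that $\psi(\delta)\le2^{-p}\sqrt\delta$ whenever $\delta\le C_0\lambda_p^2$. Then $\sum_k\psi(\delta_k)\le2C_0$, which proves part 3. ∎
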